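\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xeff}{\mathcal{X}_{E}}
\newcommand{\ct}{\tilde{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Optimization Problems on Matroids with One General and Several Binary Costs: A Sharp Threshold for Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorski, Klamroth and Sudhoff showed that the efficient bases of a matroid are connected by single swaps when one general and one binary cost function are minimized. In this paper, we determine how many binary cost functions can be allowed in this statement. With one general and two binary cost functions the efficient set is connected for every matroid, although almost half of the non-dominated points may be non-supported. With three binary cost functions it can be non-connected, already for a ternary matroid on eight elements. The positive result extends to any number of binary cost functions if at most one pair of their supports crosses.

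We also consider two special classes, again with one general cost function. For uniform matroids, the efficient set remains connected with three binary cost functions. For graphic matroids, we give a non-connected instance with four, and leave the case of three open.
\end{abstract}

\section{Introduction}

The efficient set of a multiobjective optimization problem on a matroid is called \emph{connected} if any two efficient bases can be transformed into each other by exchanging one element at a time, visiting only efficient bases. In this case a neighborhood search finds all efficient solutions. The supported efficient bases, i.e., the minimizers of positive weighted sums of the objectives, are always connected, see Ehrgott \cite{ehr96}. For the whole efficient set this is false in general. Counterexamples were given by Ehrgott and Klamroth \cite{ek97} for spanning trees and by Gorski, Klamroth and Ruzika \cite{gkr11} for many further problems, including uniform matroids.

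Positive results are known when all objectives but one have coefficients in $\{0,1\}$. Building on the swap sequences of Gabow and Tarjan \cite{gt84}, Gorski, Klamroth and Sudhoff \cite{gks23} proved connectedness for arbitrary matroids with one general and \emph{one} binary cost function, and they asked how far this result can be extended. For one general and \emph{two} binary cost functions, connectedness was established by Seipp \cite{sei13} for uniform matroids; see Gorski, Paquete and Pedrosa \cite{gpp12} for the related unconstrained problem. In both \cite{gks23} and \cite{sei13}, all efficient solutions turn out to be supported. Subsequent work treats ordinal objectives \cite{kss23}, an M-convex first objective \cite{fin25}, and the computation of extreme supported points by adjacency \cite{bfr26}. To the best of our knowledge, connectedness has not been settled for two binary cost functions on general matroids, nor for three on uniform matroids.

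\paragraph*{Contribution.}
We consider one general and $p$ binary cost functions. Our main result is the following.
\begin{quote}
\emph{The efficient set is connected for all matroids and all choices of the cost functions if and only if $p\le 2$} (Corollary~\ref{c:threshold}).
\end{quote}
The counterexample for $p=3$ has rank four and eight elements. One of its non-dominated points is attained only by a basis that has no efficient neighbor (Theorem~\ref{t:T8}). Adding parallel elements makes the fraction of efficient bases that can be reached from the supported ones arbitrarily small (Corollary~\ref{c:most}).

The case $p=2$ cannot be settled by the approach of \cite{gks23,sei13}: the fraction of non-supported non-dominated points can be arbitrarily close to $1/2$, though it never exceeds this value (Theorem~\ref{t:half}). We show instead that every efficient basis stays efficient when the base polytope is enlarged to a suitable cone, and that this stronger property is preserved along a sequence of swaps. The argument works for any $p$ as long as at most one pair of the supports of the binary cost functions crosses (Theorem~\ref{t:connected}). It also extends Seipp's connectedness result for uniform matroids to $p=3$ (Theorem~\ref{t:uniform}), so the threshold depends on the class of matroids. For spanning trees, connectedness fails for $p=4$ (Theorem~\ref{t:graphic}).

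The cone is a corner relaxation in the sense of Gomory \cite{gom69}. The observation that parts of optimal solutions of such relaxations are again optimal also goes back to his work. Our treatment of uniform matroids uses an idea of Veselov and Chirkov \cite{vc09} for bimodular integer programs.

\paragraph*{Organization of the paper.}
Section~\ref{s:prelim} collects the facts on matroids and multiobjective optimization that we need, and Section~\ref{s:problem} introduces the problem and its linear relaxation. A sufficient condition for connectedness is derived in Section~\ref{s:paths} and applied in Section~\ref{s:connected}. The non-connected instances are presented in Section~\ref{s:examples}. Section~\ref{s:concl} lists the cases that remain open.

\section{Matroid and Multiobjective Optimization Preliminaries}\label{s:prelim}

We refer to Oxley \cite{oxl11} for matroid theory and to Schrijver \cite{sch03} for the polyhedral background.

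\subsection{Matroids}

Let $\M$ be a matroid of rank $m\ge1$ on a ground set $\E$ of $n$ elements, with rank function $\rk$ and set of bases $\X$. We write $B-e+f$ for $(B\setminus\{e\})\cup\{f\}$. Two bases are \emph{adjacent} if they have $m-1$ common elements, and the step from one to the other is called a \emph{swap}.

\begin{lemma}[\cite{bru69}]\label{l:exchange}
Let $A,B\in\X$ and $e\in A\setminus B$. Then there is an $f\in B\setminus A$ such that $A-e+f\in\X$ and $B-f+e\in\X$.
\end{lemma}

The incidence vector of $S\subseteq\E$ is denoted by $\chi_S$, and $x(S)=\sum_{e\in S}x_e$ for $x\in\R^\E$. By \cite{edm70}, the convex hull of the vectors $\chi_B$, $B\in\X$, is the \emph{base polytope}
\begin{equation}\label{eq:P}
P=\{x\in\R^\E:\ x\ge0,\ \ x(\E)=m,\ \ x(S)\le\rk(S)\text{ for all }S\subseteq\E\}.
\end{equation}
We say that a basis $A$ \emph{occurs in} $x\in P$ if $x$ is a convex combination of incidence vectors of bases in which $\chi_A$ has a positive coefficient.

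Two sets $S,T\subseteq\E$ \emph{cross} if all four sets $S\cap T$, $S\setminus T$, $T\setminus S$ and $\E\setminus(S\cup T)$ are non-empty. A family of sets is \emph{cross-free} if no two of its members cross.

\begin{theorem}[Edmonds \cite{edm70}, see also {\cite[Chapter~41]{sch03}}]\label{t:edmonds}
Intersect $P$ with constraints of the form $x(S)\le k$ or $x(S)=k$, where the right-hand sides are integers and the sets $S$ form a cross-free family. Then every vertex of the resulting polytope is the incidence vector of a basis.
\end{theorem}

This is usually stated for laminar families, and it follows from the total unimodularity of the incidence matrix of a chain together with a laminar family. The cross-free version is the same statement. Indeed, since $x(\E)=m$, every set containing a fixed element can be replaced by its complement, which yields a laminar family with integer upper and lower bounds.

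\subsection{Multiobjective Optimization}

Let $w(e)$ be a vector of costs for every $e\in\E$. We extend cost functions linearly, so $w(x)=\sum_e x_ew(e)$ for $x\in\R^\E$ and $w(B)=w(\chi_B)$. Inequalities between vectors are meant componentwise. A basis or a vector $z$ \emph{dominates} the basis $B$ if $w(z)\le w(B)$ and $w(z)\ne w(B)$. A basis is \emph{efficient} if no basis dominates it, and its outcome vector $w(B)$ is then a \emph{non-dominated point}. A basis and its outcome vector are \emph{supported} if the basis minimizes a weighted sum of the objectives with strictly positive weights. Supported bases are efficient. The set $\Xeff$ of efficient bases is \emph{connected} if adjacency defines a connected graph on it.

\begin{lemma}[see \cite{ehr96}]\label{l:supported}
Any two supported bases are joined by a sequence of swaps that visits only supported bases.
\end{lemma}
\begin{proof}
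If $A$ and $B$ minimize the same weighted sum, then so do the two bases in Lemma~\ref{l:exchange}. Hence all minimizers for one weight vector lie in one component of the graph of supported bases. For each component, consider the positive weight vectors whose minimizers lie in it. This partitions the connected set of positive vectors into finitely many non-empty, relatively closed sets. So there is only one component.
\end{proof}

\section{Problem Formulation and Notation}\label{s:problem}

Let $c:\E\to\R$ be an arbitrary cost function, let $b_1,\dots,b_p:\E\to\{0,1\}$, and write $b=(b_1,\dots,b_p)$. The \emph{matroid problem with $p$ binary costs} is
\begin{equation}\label{p:main}\tag{$MBMP$}
\min_{B\in\X}\ \bigl(c(B),b_1(B),\dots,b_p(B)\bigr).
\end{equation}
The problem studied in \cite{gks23} is the case $p=1$. The \emph{support} of $b_i$ is $S_i=\{e\in\E:b_i(e)=1\}$, so that $b_i(x)=x(S_i)$. A \emph{crossing pair} is a pair of indices $i<j$ such that $S_i$ and $S_j$ cross.

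Fix $\varepsilon>0$ such that $\varepsilon pm$ is smaller than every positive difference between the $c$-values of two bases. For integer costs, $\varepsilon=1/(pm+1)$ will do. Set
\[
\ct=c+\varepsilon(b_1+\dots+b_p).
\]

\begin{lemma}\label{l:constraint}
A basis $B$ is efficient if and only if it minimizes $\ct$ among the bases $B'$ with $b(B')\le b(B)$.
\end{lemma}
\begin{proof}
If $B'$ dominates $B$, then $b(B')\le b(B)$ and $\ct(B')<\ct(B)$. Conversely, let $B$ be efficient and $b(B')\le b(B)$. Then either the two outcome vectors agree, or $c(B')>c(B)$. In the second case $\ct(B')>\ct(B)$ by the choice of $\varepsilon$.
\end{proof}

For $y\in\Z^p$, the linear relaxation of this constrained problem is
\begin{equation}\label{p:lp}\tag{$LP_y$}
\min\{\ct(x):x\in Q(y)\},\qquad Q(y)=\{x\in P:b(x)\le y\}.
\end{equation}

\begin{lemma}\label{l:dual}
Every basis that occurs in an optimal solution of \eqref{p:lp} is supported.
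\end{lemma}
\begin{proof}
By linear programming duality there are $\lambda_1,\dots,\lambda_p\ge0$ such that the optimal solution minimizes $c+\sum_i(\varepsilon+\lambda_i)b_i$ over $P$. So does every basis that occurs in it.
\end{proof}

The next lemma simplifies the construction of examples.

\begin{lemma}\label{l:fiber}
For every $b$ and every $\gamma:\E\to\Z$ there is a non-negative integer cost function $c$, which differs from $\gamma$ by an affine function of $b$, such that a basis $B$ is efficient if and only if it minimizes $\gamma$ among the bases $B'$ with $b(B')=b(B)$.
\end{lemma}
\begin{proof}
Choose an integer $L>2m\max_e|\gamma(e)|$ and set $c(e)=\gamma(e)+L\,(p+1-\sum_ib_i(e))$. If $b(B')\le b(B)$ and $b(B')\neq b(B)$, then $c(B')>c(B)$. If $b(B')=b(B)$, then $c(B')-c(B)=\gamma(B')-\gamma(B)$.
\end{proof}

\section{Swap Sequences to Supported Bases}\label{s:paths}

In view of Lemma~\ref{l:supported}, it suffices to join every efficient basis to a supported one. Suppose that a swap leads from an efficient basis $B$ to a basis that is dominated by a basis $C$. Reversing the swap in $\chi_C$ gives an integer vector that dominates $B$. This is not a contradiction, since the vector need not lie in $P$. We therefore replace $P$ by a larger set that is closed under the reversed swaps.

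For $x^*\in P$, let $K(x^*)\supseteq P$ be the cone defined by the equation in \eqref{eq:P} and by those inequalities in \eqref{eq:P} that are tight at $x^*$. If $x^*\in Q(y)$, then
\begin{equation}\label{eq:local}
z\in K(x^*),\ b(z)\le y\quad\Longrightarrow\quad x^*+\eta(z-x^*)\in Q(y)\ \text{ for all small }\eta>0.
\end{equation}

\begin{lemma}\label{l:path}
Let $A$ be a basis that occurs in $x^*\in P$, and let $B$ be a basis that is not dominated by any integer vector in $K(x^*)$. Then $B$ is joined to $A$ by $|B\setminus A|$ swaps that visit only efficient bases.
\end{lemma}
\begin{proof}
Since $P\subseteq K(x^*)$, the basis $B$ is efficient. If $B\ne A$, Lemma~\ref{l:exchange} provides $e\in A\setminus B$ and $f\in B\setminus A$ such that $A'=A-e+f$ and $B'=B-f+e$ are bases. Let
\[
d=\chi_{A'}-\chi_A=\chi_B-\chi_{B'}.
\]
Every constraint of $K(x^*)$ is tight at $\chi_A$ and is satisfied by $\chi_{A'}$. Hence $z\in K(x^*)$ implies $z+d\in K(x^*)$. If an integer vector $z\in K(x^*)$ dominated $B'$, then $z+d$ would dominate $B$. Thus $B'$ satisfies the assumption of the lemma, and the claim follows by induction on $|B\setminus A|$.
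\end{proof}

\begin{definition}
An optimal solution $x^*$ of \eqref{p:lp} is called \emph{roundable} if for every integer vector $z\in K(x^*)$ with $b(z)\le y$ there is a basis $B'$ with $b(B')\le y$ and $\ct(B')\le\ct(z)$.
\end{definition}

By \eqref{eq:local}, every such $z$ satisfies $\ct(z)\ge\ct(x^*)$. In particular, an integral optimal solution is always roundable.

\begin{theorem}\label{t:criterion}
Suppose that for every $y\in\Z^p$ with $Q(y)\neq\emptyset$, Problem~\eqref{p:lp} has a roundable optimal solution. Then $\Xeff$ is connected.
\end{theorem}
\begin{proof}
Let $B$ be efficient, and let $x^*$ be a roundable optimal solution for $y=b(B)$. If an integer vector $z\in K(x^*)$ dominated $B$, there would be a basis $B'$ with $b(B')\le b(B)$ and $\ct(B')\le\ct(z)<\ct(B)$, contradicting Lemma~\ref{l:constraint}. By Lemma~\ref{l:path}, $B$ is therefore joined within $\Xeff$ to a basis that occurs in $x^*$. This basis is supported by Lemma~\ref{l:dual}, and Lemma~\ref{l:supported} completes the proof.
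\end{proof}

\section{Connectedness of the Efficient Set}\label{s:connected}

\subsection{General Matroids}

If there is no crossing pair, then all vertices of $Q(y)$ are integral by Theorem~\ref{t:edmonds}. In the next three lemmas we assume that $(1,2)$ is the only crossing pair, and we fix $y\in\Z^p$ with $Q(y)\ne\emptyset$. The four sets $S_1\cap S_2$, $S_1\setminus S_2$, $S_2\setminus S_1$ and $\E\setminus(S_1\cup S_2)$ are called \emph{atoms}. We write
\[
\tau(x)=x(S_1\cap S_2),\qquad Q_t=\{x\in Q(y):\tau(x)=t\}.
\]

\begin{lemma}\label{l:slices}
No set $S_i$ with $i\ge3$ crosses an atom. For every $t\in\Z$, all vertices of $Q_t$ are integral.
\end{lemma}
\begin{proof}
Call a set and its complement the two \emph{sides} of the set. Let $i\ge3$ and $j\in\{1,2\}$. Since $S_i$ does not cross $S_j$, some side $T_j$ of $S_i$ is contained in some side $S_j'$ of $S_j$. If $T_1\neq T_2$, then $S_1'\cup S_2'=\E$, which is impossible because $S_1$ and $S_2$ cross. Hence one side of $S_i$ lies in the atom $S_1'\cap S_2'$ and is disjoint from the other atoms. This proves the first claim.

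The polytope $Q_t$ is obtained from $P$ by imposing
\[
x(S_1\cap S_2)=t,\quad x(S_1\setminus S_2)\le y_1-t,\quad x(S_2\setminus S_1)\le y_2-t,\quad x(S_i)\le y_i\ \ (i\ge3).
\]
These sets form a cross-free family, so Theorem~\ref{t:edmonds} applies.
\end{proof}

\begin{lemma}\label{l:half}
Every non-integral vertex $x^*$ of $Q(y)$ has the form $x^*=\frac12(\chi_{A^-}+\chi_{A^+})$, where $A^-$ and $A^+$ are bases with $b_1(A^\pm)=y_1$ and $b_2(A^\pm)=y_2\pm1$.
\end{lemma}
\begin{proof}
Let $Q'$ be obtained from $Q(y)$ by dropping the constraint $x(S_2)\le y_2$. By Theorem~\ref{t:edmonds}, all vertices of $Q'$ are integral, so $x^*$ is not one of them. As $Q(y)$ is the intersection of $Q'$ with a halfspace, it follows that $x^*(S_2)=y_2$ and that $x^*$ lies on an edge of $Q'$ whose endpoints $\chi_{A^-}$ and $\chi_{A^+}$ satisfy $b_2(A^-)<y_2<b_2(A^+)$.

Let $T$ be one of the atoms $S_1\cap S_2$ and $S_2\setminus S_1$. Suppose that an integer $k$ lies strictly between $|A^-\cap T|$ and $|A^+\cap T|$. Then the hyperplane $x(T)=k$ meets the edge in a single interior point. This point is a vertex of $\{x\in Q':x(T)=k\}$, and it is not integral since it lies strictly between two $0/1$-vectors. But $T,S_1,S_3,\dots,S_p$ form a cross-free family by Lemma~\ref{l:slices}, which contradicts Theorem~\ref{t:edmonds}.

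Hence $|A^+\cap T|-|A^-\cap T|\le1$ for both atoms, and adding gives $b_2(A^+)-b_2(A^-)\le2$. Thus $b_2(A^\pm)=y_2\pm1$, and $x^*$ is the midpoint of the edge. Exchanging the roles of $S_1$ and $S_2$ in the first paragraph shows that $x^*(S_1)=y_1$. Since $b_1(A^\pm)\le y_1$, both values equal $y_1$.
\end{proof}

\begin{lemma}\label{l:roundable}
Every optimal vertex $x^*$ of \eqref{p:lp} is roundable.
\end{lemma}
\begin{proof}
Let $t^*=\tau(x^*)$. If $t^*\in\Z$, then $x^*$ is a vertex of $Q_{t^*}$, hence integral by Lemma~\ref{l:slices}, and thus roundable. Otherwise $t^*\in\frac12+\Z$ by Lemma~\ref{l:half}.

Consider the function $\varphi(t)=\min\{\ct(x):x\in Q_t\}$ on the interval $\tau(Q(y))$. Its graph is the lower boundary of the image of $Q(y)$ under the linear map $(\tau,\ct)$. So $\varphi$ is convex and piecewise affine. Its breakpoints and the endpoints of its domain are values of $\tau$ at vertices of $Q(y)$, and these lie in $\frac12\Z$ by Lemma~\ref{l:half}.

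Now let $z\in K(x^*)$ be an integer vector with $b(z)\le y$. Since $\tau(z)\in\Z$, we can write $\tau(z)=t^*+\sigma s$ with $\sigma\in\{-1,1\}$ and $s\ge\frac12$. By \eqref{eq:local}, for small $\eta>0$ the number $t^*+\sigma\eta s$ lies in the domain of $\varphi$, and
\begin{equation}\label{eq:slope}
\varphi(t^*+\sigma\eta s)\le\varphi(t^*)+\eta\,\bigl(\ct(z)-\varphi(t^*)\bigr).
\end{equation}
The domain therefore contains the integer $t=t^*+\sigma/2$, and $\varphi$ is affine between $t^*$ and $t$. Write $\varphi(t^*+\sigma h)=\varphi(t^*)+\mu h$ for $0\le h\le\frac12$. Here $\mu\ge0$, because $x^*$ is optimal. From \eqref{eq:slope} we obtain
\[
\ct(z)\ \ge\ \varphi(t^*)+\mu s\ \ge\ \varphi(t^*)+\mu/2\ =\ \varphi(t).
\]
By Lemma~\ref{l:slices}, the value $\varphi(t)$ is attained by a basis $B'$ with $b(B')\le y$.
\end{proof}

\begin{theorem}\label{t:connected}
Consider an instance of \eqref{p:main} on an arbitrary matroid with at most one crossing pair. Then $\Xeff$ is connected. In particular, $\Xeff$ is connected whenever $p\le2$.
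\end{theorem}
\begin{proof}
Without a crossing pair, every optimal vertex of \eqref{p:lp} is integral and hence roundable. With one crossing pair, it is roundable by Lemma~\ref{l:roundable}, after renumbering the objectives. In both cases Theorem~\ref{t:criterion} applies.
\end{proof}

\begin{corollary}\label{c:search}
Suppose that there is at most one crossing pair, that $c$ is integral, and that $\M$ is given by an independence oracle. Then a neighborhood search lists $\Xeff$ in time $|\Xeff|$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Start from a basis that minimizes $\ct$, and test the at most $n^2$ neighbors of every efficient basis found. By Theorem~\ref{t:connected}, this reaches all of $\Xeff$. By Lemma~\ref{l:constraint}, testing a basis $B$ amounts to minimizing $\ct$ over the bases in $Q(y)$ for $y=b(B)$. Without a crossing pair, the minimum is the optimal value of \eqref{p:lp}. Otherwise, by the convexity of $\varphi$ and Lemma~\ref{l:slices}, it is the smaller of $\varphi(\lfloor t^*\rfloor)$ and $\varphi(\lceil t^*\rceil)$, where $\varphi=\infty$ outside its domain. These are linear programs over the base polytope with explicit side constraints, which can be solved in polynomial time \cite{gls88}.
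\end{proof}

For $p=1$, all non-dominated points are supported \cite{gks23}. The next result determines how much of this remains true for $p=2$.

\begin{theorem}\label{t:half}
For $p=2$, at most half of the non-dominated points of \eqref{p:main} are non-supported. The constant $1/2$ is best possible, even for partition matroids.
\end{theorem}
\begin{proof}
Let $B$ be efficient and non-supported, and let $x^*$ be an optimal vertex of \eqref{p:lp} for $y=b(B)$. If $x^*$ were integral, then $\chi_B$ would also be optimal by Lemma~\ref{l:constraint}, contradicting Lemma~\ref{l:dual}. So $x^*$ is not integral, and $S_1$ and $S_2$ cross. Lemmas~\ref{l:half} and~\ref{l:dual} give a supported basis $A^+$ with $b(A^+)=b(B)+(0,1)$. A non-dominated point is determined by its last two coordinates. We have thus found an injection from the non-supported into the supported non-dominated points.

For the second claim, let a basis consist of one element from each of $2N+1$ disjoint pairs. The values of $b$ are $(0,0)$ and $(1,1)$ in $N$ of the pairs, $(0,1)$ and $(1,0)$ in $N$ further pairs, and $(0,0)$ and $(1,0)$ in the last pair. Let $\gamma$ be $1$ on the second element of the last pair and $0$ elsewhere, and choose $c$ by Lemma~\ref{l:fiber}. The bases with $\gamma=0$ attain the $b$-values
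\[
y^{ij}=(i+j,\ N+i-j),\qquad 0\le i,j\le N,
\]
and those with $\gamma=1$ attain the values $y^{ij}+(1,0)$. The two families differ in the parity of the coordinate sum. Hence all bases are efficient, and there are $2(N+1)^2$ non-dominated points. For $i,j<N$, the value $y^{ij}+(1,0)$ is the midpoint of $y^{ij}$ and $y^{i+1,j+1}$, while its $c$-value exceeds the mean of their $c$-values by $1$. These $N^2$ points are non-supported.
\end{proof}

\subsection{Uniform Matroids}

For uniform matroids, a third binary cost function can be allowed. As in \cite{vc09}, the rounding takes place along an edge of the relaxation.

\begin{theorem}\label{t:uniform}
If $\M$ is uniform and $p=3$, then $\Xeff$ is connected.
\end{theorem}
\begin{proof}
Here $P=\{x\in[0,1]^\E:x(\E)=m\}$. By Theorem~\ref{t:criterion}, it suffices to show that every non-integral optimal vertex $x^*$ of \eqref{p:lp} is roundable.

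Let $F=\{e:0<x_e^*<1\}$. Take the equation $x(\E)=m$ and the constraints $b_i(x)\le y_i$ that are tight at $x^*$, and restrict their coefficient matrix to $F$. Since $x^*$ is a vertex, this matrix has independent columns. It therefore has a non-singular $|F|\times|F|$ submatrix containing the row of ones. The determinant of the submatrix is not $\pm1$, since $x^*$ is not integral. Its absolute value is the normalized volume of a simplex with vertices in $\{0,1\}^{|F|-1}$. In dimension at most three, the only such simplices of normalized volume greater than one are the two regular tetrahedra in the cube. So $|F|=4$, we have $b(x^*)=y$, and the vectors $b(f)$, $f\in F$, are the four even or the four odd vertices of $\{0,1\}^3$.

Let $\one=(1,1,1)$. The vectors $(1,2b(f)-\one)$, $f\in F$, are pairwise orthogonal and have length $2$. Consequently, when vectors of $\R^4$ are expressed in the basis $(1,b(f))$, $f\in F$, we obtain the following coefficients.
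\begin{itemize}
\item For $v\in\{0,1\}^3$, the vector $(1,v)$ has the coefficients $1-\frac12\|v-b(f)\|_1$. These are either all integers or all in $\{-\frac12,\frac12\}$.
\item For a unit vector $v\in\{0,1\}^3$, all coefficients of $(0,v)$ lie in $\{-\frac12,\frac12\}$.
\end{itemize}
In particular, all coefficients of integer vectors lie in $\frac12\Z$, and so $x^*_f=\frac12$ for all $f\in F$.

A vector $x$ with $x(\E)=m$ is uniquely determined by its \emph{slacks}, by which we mean the numbers $x_e$ for $x^*_e=0$, the numbers $1-x_e$ for $x^*_e=1$, and $y_i-b_i(x)$ for $i=1,2,3$. All slacks vanish at $x^*$. For each slack, let $r$ be the direction with $r(\E)=0$ that raises this slack by one and leaves the others unchanged. A small step from $x^*$ along $r$ stays in $Q(y)$, so $\ct(r)\ge0$. By the list above, either $r$ is integral, or all of its entries on $F$ are $\pm\frac12$. In the second case $x^*+r$ is the incidence vector of a basis in $Q(y)$.

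Finally, let $z\in K(x^*)$ be an integer vector with $b(z)\le y$. Its slacks are non-negative integers, so $z-x^*$ is a non-negative integer combination of the directions $r$. As $z-x^*$ is not integral, some non-integral direction $r$ has a coefficient of at least one. Then $\ct(x^*+r)\le\ct(z)$, as required.
\end{proof}

\section{Non-connected Instances}\label{s:examples}

\subsection{A Ternary Matroid with Three Binary Costs}

The following instance uses every vector of $\{0,1\}^3$ exactly once. By Theorem~\ref{t:uniform}, its efficient set would be connected if all four-element sets were bases. The matroid is chosen so that the sets that would dominate a certain basis are dependent, while each neighbor of this basis is still dominated.

\begin{example}\label{ex:T8}
Let $e_0,\dots,e_3$ be the unit vectors of $\mathrm{GF}(3)^4$, and let $f_i=\sum_{j\ne i}e_j$. Let $\M$ be the matroid of linear independence on these eight vectors, known as $T_8$ \cite{oxl11}. The costs are given in Table~\ref{tab:T8}, and we set $B^*=\{e_0,e_1,e_2,e_3\}$.
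\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|cccc}
 & $e_0$ & $e_1$ & $e_2$ & $e_3$ & $f_0$ & $f_1$ & $f_2$ & $f_3$\\\hline
$c$   & 13 & 5 & 5 & 5 & 0 & 8 & 8 & 8\\
$b_1$ & 0 & 0 & 1 & 1 & 1 & 1 & 0 & 0\\
$b_2$ & 0 & 1 & 0 & 1 & 1 & 0 & 1 & 0\\
$b_3$ & 0 & 1 & 1 & 0 & 1 & 0 & 0 & 1
\end{tabular}
\caption{Cost coefficients of Example~\ref{ex:T8}.}\label{tab:T8}
\end{table}

\begin{theorem}\label{t:T8}
In Example~\ref{ex:T8}, the point $(28,2,2,2)$ is non-dominated and is attained only by $B^*$. Every basis adjacent to $B^*$ is dominated, and $\Xeff$ is not connected.
\end{theorem}
\begin{proof}
Let $u_i=b(e_i)-(\frac12,\frac12,\frac12)$, so that $b(f_i)-(\frac12,\frac12,\frac12)=-u_i$. The vectors $u_0,\dots,u_3$ span $\R^3$ and sum to zero. For a four-element set $X$, let $\alpha_i(X)=|X\cap\{e_i\}|-|X\cap\{f_i\}|$. Then
\begin{align}
b(X)&=(2,2,2)+\sum_{i=0}^3\alpha_i(X)\,u_i,\label{eq:b}\\
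c(X)&=|X\cap B^*|+4\,\bigl(12-b_1(X)-b_2(X)-b_3(X)\bigr).\label{eq:c}
\end{align}
By \eqref{eq:b}, two such sets have the same $b$-value if and only if their vectors $\alpha$ differ by a multiple of $(1,1,1,1)$.

We first show that $B^*$ is efficient. Apart from $B^*$, the four-element sets with $b(X)=(2,2,2)$ are $\{f_0,f_1,f_2,f_3\}$ and the six sets $\{e_i,f_i,e_j,f_j\}$. All of them are dependent, because $f_0+f_1+f_2+f_3=0$ over $\mathrm{GF}(3)$ and $e_i+f_i=e_j+f_j$. Hence every basis $X\neq B^*$ with $b(X)\le(2,2,2)$ satisfies $b_1(X)+b_2(X)+b_3(X)\le5$ and meets $B^*$. By \eqref{eq:c}, it has cost $c(X)\ge29>28=c(B^*)$.

Next we consider the neighbors of $B^*$. The set $B^*-e_i+f_i$ is dependent by the definition of $f_i$. So every neighbor has the form
\[
X=B^*-e_i+f_j=\{e_j,f_j,e_k,e_l\},\qquad\{i,j,k,l\}=\{0,1,2,3\}.
\]
Let $X'=\{f_i,f_j,e_k,f_k\}$. The span of $X'$ contains $e_k+f_k=e_0+e_1+e_2+e_3$. It therefore contains $e_i$, $e_j$ and $e_k$, and then also $e_l$. Thus $X'$ is a basis. Since $\alpha(X)-\alpha(X')=(1,1,1,1)$, we have $b(X')=b(X)$, and \eqref{eq:c} gives $c(X')=c(X)-2$. So $X'$ dominates $X$.

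Finally, the basis $\{f_0,f_1,e_2,f_2\}$ has cost $21$. Hence a minimizer of $\ct$ is an efficient basis different from $B^*$.
\end{proof}

Adding objectives that are identically zero does not change the efficient set. Theorems~\ref{t:connected} and~\ref{t:T8} therefore give our main result.

\begin{corollary}\label{c:threshold}
The efficient set of \eqref{p:main} is connected for all matroids and all cost functions $c,b_1,\dots,b_p$ if and only if $p\le2$.
\end{corollary}

A neighborhood search may even miss almost all efficient bases.

\begin{corollary}\label{c:most}
For every $N\ge1$ there is an instance with $p=3$ on a ternary matroid of rank $4$ with $4N+4$ elements in which at most a fraction $70/N^2$ of the efficient bases is joined within $\Xeff$ to a supported basis.
\end{corollary}
\begin{proof}
In Example~\ref{ex:T8}, the basis $B^*$ has no efficient neighbor and differs from a minimizer of $\ct$, which is supported. So $B^*$ is non-supported by Lemma~\ref{l:supported}. Replace every $e_i$ by $N$ parallel copies with the same costs. The set of outcome vectors does not change. Hence the $N^4$ copies of $B^*$ are efficient and non-supported, and no other efficient basis is adjacent to any of them. Every other efficient basis of the original instance contains at most two of the $e_i$. These bases have at most $\binom84N^2=70N^2$ copies in total.
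\end{proof}

\subsection{A Graphic Matroid with Four Binary Costs}

The proof of Theorem~\ref{t:T8} uses a dependence that is specific to characteristic three. With one more binary cost function, non-connected instances exist among the simplest spanning tree problems. We write vectors in $\Z^4$ as strings of digits.

\begin{example}\label{ex:graphic}
Take a path with four edges and replace its edges by the bundles of parallel edges
\begin{align*}
E_1&=\{s_1,e_1,e_2\}, & E_2&=\{s_2,f_1,f_2,f_3,f_4\},\\
E_3&=\{s_3,g_1,g_2,g_3,g_4\}, & E_4&=\{s_4,h_1,h_2,h_3,h_4\}.
\end{align*}
A spanning tree consists of one edge from each bundle, so this graphic matroid is also a partition matroid. Let $\delta(s_i)=0000$ and $\gamma(s_i)=0$ for all $i$. For the other edges, $\delta$ and $\gamma$ are given in Table~\ref{tab:edges}. Set $b(u)=\delta(u)$ for $u\in E_1\cup E_2$ and $b(u)=1111-\delta(u)$ for $u\in E_3\cup E_4$, and choose $c$ by Lemma~\ref{l:fiber}. Let $B^*=\{s_1,s_2,s_3,s_4\}$.
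\end{example}

\begin{table}[ht]
\centering
\begin{tabular}[t]{ccr|lr}
$u$ & $\delta(u)$ & $\gamma(u)$ & $D(u)$ & $\gamma(D(u))$\\\hline
$e_1$ & 1110 & $2$ & $e_2,f_1,g_4$ & $-3$\\
$e_2$ & 1111 & $3$ & $e_1,f_3,h_1$ & $2$\\\hline
$f_1$ & 1000 & $0$ & $f_2,g_1$ & $-1$\\
$f_2$ & 1100 & $-1$ & $e_2,f_1,g_3$ & $-2$\\
$f_3$ & 0011 & $0$ & $f_4,g_1$ & $-1$\\
$f_4$ & 0111 & $-1$ & $e_2,f_3,g_3$ & $-2$
\end{tabular}\quad
\begin{tabular}[t]{ccr|lr}
$u$ & $\delta(u)$ & $\gamma(u)$ & $D(u)$ & $\gamma(D(u))$\\\hline
$g_1$ & 0100 & $0$ & $e_2,g_2,h_3$ & $-1$\\
$g_2$ & 0110 & $1$ & $g_1,h_1$ & $0$\\
$g_3$ & 1011 & $-5$ & $g_4,h_1$ & $-6$\\
$g_4$ & 1001 & $-6$ & $e_2,g_3,h_3$ & $-7$\\\hline
$h_1$ & 0010 & $0$ & $f_1,h_2$ & $-1$\\
$h_2$ & 1010 & $-1$ & $f_3,g_3,h_1$ & $-5$\\
$h_3$ & 1101 & $-5$ & $f_3,g_3,h_4$ & $-9$\\
$h_4$ & 0101 & $-4$ & $f_1,h_3$ & $-5$
\end{tabular}
\caption{Data of Example~\ref{ex:graphic}. The tree obtained by swapping $u$ into $B^*$ is dominated by the tree obtained by swapping in the edges of $D(u)$.}\label{tab:edges}
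\end{table}

\begin{table}[ht]
\centering
\small
\begin{tabular}[t]{c|ccccc}
 & $s_2$ & $f_1$ & $f_2$ & $f_3$ & $f_4$\\\hline
$s_1$ & \textbf{0000} & 1000 & 1100 & 0011 & 0111\\
$e_1$ & \textbf{1110} & 2110 & 2210 & 1121 & 1221\\
$e_2$ & 1111 & 2111 & 2211 & 1122 & 1222
\end{tabular}\quad
\begin{tabular}[t]{c|ccccc}
 & $s_4$ & $h_1$ & $h_2$ & $h_3$ & $h_4$\\\hline
$s_3$ & \textbf{0000} & 0010 & 1010 & 1101 & 0101\\
$g_1$ & 0100 & 0110 & \textbf{1110} & 1201 & 0201\\
$g_2$ & 0110 & 0120 & 1120 & 1211 & 0211\\
$g_3$ & 1011 & 1021 & 2021 & 2112 & 1112\\
$g_4$ & 1001 & 1011 & 2011 & 2102 & 1102
\end{tabular}
\caption{The sums $\delta(u_1)+\delta(u_2)$ (left) and $\delta(u_3)+\delta(u_4)$ (right) for $u_i\in E_i$. Values that appear on both sides are shown in bold.}\label{tab:sums}
\end{table}

\begin{theorem}\label{t:graphic}
In Example~\ref{ex:graphic}, the tree $B^*$ is efficient, all adjacent trees are dominated, and $\Xeff$ is not connected. Hence, for every $p\ge4$, there are non-connected instances on matroids that are both graphic and partition matroids.
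\end{theorem}
\begin{proof}
For a tree $B=\{u_1,u_2,u_3,u_4\}$ with $u_i\in E_i$ we have
\begin{equation}\label{eq:delta}
b(B)-b(B^*)=\delta(u_1)+\delta(u_2)-\delta(u_3)-\delta(u_4).
\end{equation}
By Table~\ref{tab:sums}, the only tree $B\neq B^*$ with $b(B)=b(B^*)$ is $\{e_1,s_2,g_1,h_2\}$. It has $\gamma(B)=1>0=\gamma(B^*)$. So $B^*$ is efficient by Lemma~\ref{l:fiber}.

Every tree adjacent to $B^*$ is obtained by swapping in one of the fourteen edges $u$ of Table~\ref{tab:edges}. The edges of $D(u)$ lie in different bundles, so swapping all of them into $B^*$ also gives a tree. In each row of the table, the right-hand side of \eqref{eq:delta} is the same for the two trees. For example, for $u=e_1$ we have $1110=1111+1000-1001$, and for $u=g_1$ we have $-0100=1111-0110-1101$, where all operations are componentwise. Since $\gamma(D(u))<\gamma(u)$, the second tree dominates the first. Finally, by Lemma~\ref{l:fiber} there is an efficient tree for every attained value of $b$, so $B^*$ is not the only one.
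\end{proof}

\section{Conclusions}\label{s:concl}

On general matroids, the connectedness theorem of \cite{gks23} extends to exactly one more binary cost function. Supportedness is lost one step earlier: it holds for $p=1$ and fails for $p=2$, whereas connectedness holds for $p=2$ and fails for $p=3$.

Three questions are not settled by our results. For graphic and partition matroids, connectedness holds for $p\le2$ and fails for $p\ge4$, and the case $p=3$ is open. For uniform matroids, we do not know the largest value of $p$ for which connectedness is guaranteed, only that it is guaranteed up to $p=3$. Finally, for an arbitrary number of binary cost functions, connectedness holds with one crossing pair and can fail with three, as in Example~\ref{ex:T8}. The case of two crossing pairs is open.

\end{document}
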